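# An Exact Sparse Voting Method for Log-Linear Models, with Guarantees for Bayes Risk Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a log-linear model can be made sparse with no approximation error, if the sparse model is drawn at random and may use a non-linear decoding rule. From any weight vector $u$ we draw a *voter* that reads few features. Averaged over the draw, its output has exactly the distribution of the original model on every input whose feature vectors have norm at most $R$. With $B=R\|u\|_1$, the expected number of features is $O(B)$ for the Euclidean norm and $O(B+B^2)$ for the maximum norm, whatever the dimension and the number of candidates. For both norms and every $u$, our expected size is optimal up to a constant factor. The method also samples a softmax exactly from bounded random scores or Gaussian-perturbed weights. For the non-convex Bayes risk with bounded costs, this yields a generalization bound and an inefficient online learner with a perceptron-type bound. Neither bound depends on the number of candidates.

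## 1 Introduction

Log-linear models for parsing and statistical machine translation (SMT) often have millions of features, and sparse versions are wanted for both generalization and deployment. The usual tool is $L_1$ regularization, as in truncated gradient (Langford et al. 2009) and regularized dual averaging (Xiao 2010). Gao et al. (2013) combined the latter with voting. Their VRDA algorithm has a perceptron-type mistake bound for convex losses, and it shrank a translation model from 2.5M to 357K weights with almost no change in BLEU. Their work leaves two matters open. The bound does not say how small a model can be made without losing accuracy. It also does not cover Bayes risk, the non-convex loss that gave their best translations.

In this paper we propose *exact sparse voting* (ESV), which determines how many features are needed to lose nothing at all. ESV writes a log-linear model as a mixture of sparse voters. One mixture serves all inputs whose features are bounded in a given norm, Euclidean or maximum, and its expected size is within a constant factor of the best possible for the given model. If every voter must obey a hard budget, error $\varepsilon$ costs a factor $\ln(1/\varepsilon)$ in size. Under the maximum norm this factor is necessary in the worst case, while mixtures of ordinary sparse log-linear models need a factor $1/\varepsilon$.

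The key difference between ESV and ordinary random sparsification is that a voter uses a short sequence of feature samples, each of which corrects the output of the previous one. The length of the sequence can be drawn before the input is seen, and its mean is at most two.

We apply the method to two further problems. The first is exact sampling from a softmax whose scores can only be estimated. The second is Bayes risk training, where exactness lets bounds for mixtures pass to the log-linear model without loss. The paper is theoretical and reports no experiments.

## 2 Notation and Background

We use the reranking framework of Gao et al. (2013). An input $x$ consists of

- a finite list $\mathrm{GEN}(x)$ of $N$ candidates, where any hidden derivation is part of the candidate;
- a baseline score $b(y)\in\mathbb R$ for each candidate $y$; and
- a feature vector $\phi(y)\in\mathbb R^d$ for each candidate $y$.

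A weight vector $u\in\mathbb R^d$ defines the distribution

$$P_u(y|x)\propto\exp\big(b(y)+u^T\phi(y)\big).\tag{1}$$

Fix $R>0$ and $q\in\{2,\infty\}$. An input is *admissible* if $\|\phi(y)\|_q\le R$ for all its candidates. We assume nothing about $N$ or $b$. Subtracting one candidate's feature vector from all of them does not change (1), so a bound on feature differences is enough.

A training sample also gives each candidate a cost in $[0,1]$, such as one minus its sentence-level BLEU. The *Bayes risk* on the sample is

$$\mathrm{loss}(u)=\sum_y P_u(y|x)\,\mathrm{cost}(y).\tag{2}$$

Its mean under a distribution of samples is denoted by $\mathrm{Risk}(u)$.

A *voter* $V$ consists of a set of features and a rule $\pi_V(\cdot|x)$ that returns a distribution over the list. The rule sees only the baseline scores and the values of those features. The *size* $|V|$ is the number of these features. The loss and risk of $V$ are defined by putting $\pi_V$ in (2).

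A *vote* is a probability distribution over voters, chosen without seeing $x$. It has *error* $\varepsilon$ for $u$ if $E_V\pi_V(\cdot|x)$ is within total variation distance $\varepsilon$ of $P_u(\cdot|x)$ on every admissible input. It is *exact* if $\varepsilon=0$. Exactness concerns the average over voters: it preserves every expected cost (2), although an individual voter need not be close to $P_u$.

Our size bounds use the function $n(\theta)=\sum_j\min\{1,R|u_j|/\theta\}$. The product $\theta^2n(\theta)$ is continuous and nondecreasing, and tends to zero with $\theta$. Let $\theta_*$ be the largest $\theta\le1$ with $\theta^2n(\theta)\le1$, and define

$$s_2(u)=n(1),\qquad s_\infty(u)=n(\theta_*).\tag{3}$$

Let $B=R\|u\|_1$. We have $n(\theta)\le B/\theta$, and $s_\infty(u)=\theta_*^{-2}$ whenever $\theta_*<1$. Hence

$$s_2(u)\le B,\qquad s_\infty(u)\le\max\{B,B^2\}.\tag{4}$$

Throughout, $c$ and $C$ denote positive absolute constants, and $\sigma(a)=1/(1+e^{-a})$.

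## 3 The Exact Sparse Voting Method

We first present the algorithm, then relate it to earlier methods, and finally state its guarantees.

### 3.1 The Algorithm

Figure 1 builds a voter. Large weights are kept as they are. The remaining features are sampled into *blocks*, and each sampled feature carries a random mark $t_j$.

> **Inputs:** $u$, $R$, $q$
> **Initialization:** $\theta=1/5$ if $q=2$, and $\theta=\theta_*/48$ if $q=\infty$; $r_j=R|u_j|/\theta$; $H=\{j:r_j>1\}$; $J=0$
> **repeat**
> 1. $J=J+1$
> 2. for each $j$ with $0<r_j\le1$, draw an independent exponential variable $t_j$ of rate $r_j$
> 3. $S=\{j:t_j<2\}$ and $\omega_J=\{(j,u_j,t_j):j\in S\}$
> 4. $\Gamma=\theta^2\min\{1,|S|\}$ if $q=2$, and $\Gamma=\theta^2|S|$ if $q=\infty$
> 5. toss a coin with heads probability $\alpha(\omega_J)=e^{-12\Gamma}$
>
> **until** the coin shows heads
> **Output:** the weights in $H$ and the blocks $\omega_1,\dots,\omega_J$

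**Figure 1.** Building a voter.

Decoding uses two scalar functions. For $t\ge0$ and $|\gamma|\le1/4$, let $z(t,\gamma)$ be the solution $z\in[0,1]$ of

$$(1-z)+\gamma(1-z^2)=t\tag{5}$$

if $t\le1+\gamma$, and let $z(t,\gamma)=0$ otherwise. The left side of (5) decreases strictly from $1+\gamma$ to $0$, so the solution is unique. For $0\le r\le1$, let

$$\ell_r(z,\gamma)=\ln(1+2\gamma z)+r\gamma z^2.\tag{6}$$

Given an input, put $\gamma_j(y)=\theta\,\mathrm{sign}(u_j)\phi_j(y)/R$. Then $|\gamma_j(y)|\le1/4$ and $r_j\gamma_j(y)=u_j\phi_j(y)$. A block $\omega$ with feature set $S$ defines a transition matrix on the candidates, normalized over $y'$:

$$K_\omega(y,y')\propto\exp\Big(b(y')+\sum_{j\in H}u_j\phi_j(y')+\sum_{j\in S}\ell_{r_j}\big(z(t_j,\gamma_j(y)),\gamma_j(y')\big)\Big).\tag{7}$$

Let $\nu_\omega$ be the distribution given by (7) with $z(t_j,0)$ in place of $z(t_j,\gamma_j(y))$. It is roughly a sparse log-linear model with noisy weights, and $K_\omega(y,\cdot)$ is the same model pulled slightly toward $y$. Figure 2 gives the decoding rule. Appendix A shows that each of its draws is from a probability distribution.

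> **Given:** a voter from Figure 1
> **Input:** an admissible $x$
> **Initialization:** draw $y$ from $\nu_{\omega_J}$
> **for** $i=J-1,\dots,1$, replace $y$ by a draw from
> $$\frac{K_{\omega_i}(y,\cdot)-\alpha(\omega_i)\,\nu_{\omega_i}}{1-\alpha(\omega_i)}$$
> **Output:** $y$

**Figure 2.** Decoding with a voter.

### 3.2 Comparisons with Related Work

The classical way to sparsify $u$ is Maurey's argument (Pisier 1981): sample features in proportion to $|u_j|$ and form an unbiased estimate $v$ of $u$. For smooth losses and features bounded in the maximum norm, excess loss $\varepsilon$ is attainable with order $B^2/\varepsilon$ nonzero weights, and this is tight for linear predictors (Shalev-Shwartz et al. 2010b). The error arises because unbiased scores do not give unbiased probabilities. ESV removes it by changing the decoder.

Our construction combines two known ideas from Monte Carlo simulation. The first is to add auxiliary variables so that a Gibbs step involves few terms of the score (Edwards and Sokal 1988; Maclaurin and Adams 2014). The closest work is the Poisson minibatching of Zhang and De Sa (2019). Their chain preserves its target and converges geometrically while reading order $B^2$ terms per step, but it is exact only in the limit. The second idea is the multigamma coupler of Murdoch and Green (1998), which turns a uniform lower bound on a transition matrix into an exact sample. Lemma 1 in Appendix A is that coupler, applied to random matrices.

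The new ingredient is the pair (5) and (6), which makes the auxiliary variables depend continuously on the current candidate. As a result the required lower bound holds for *every* block, with a constant known before the input is seen. The whole simulation can therefore be drawn in advance and stored as a sparse model.

Exact sampling from estimates is also the subject of Bernoulli factories (Keane and O'Brien 1994; Nacu and Peres 2005). We compare with the softmax factory of Dughmi et al. (2017) in Section 4.

### 3.3 Formal Properties

Three questions determine the value of the method:

1. How many features does ESV need to reproduce a model exactly?
2. Could any other vote use fewer?
3. What changes if the budget is hard, or if the voters must be log-linear?

Theorem 1 answers the first question (see Appendix A for the proof).

**Theorem 1** *Let $q\in\{2,\infty\}$, $u\in\mathbb R^d$ and $s=s_q(u)$. The vote of Figures 1 and 2 is exact:*

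$$E_V\,\pi_V(y|x)=P_u(y|x)\quad\text{for every admissible }x\text{ and every }y.$$

*Let $k\ge|V|$ be the number of entries stored in $H$ and the blocks. Then $Ek\le20s$ for $q=2$, $Ek\le192s$ for $q=\infty$, and*

$$\Pr(k>a)\le5e^{-ca/(1+s)}\quad\text{for all }a\ge0.\tag{8}$$

*Decoding takes $O(N(1+k))$ operations, counting real arithmetic, elementary functions and random draws at unit cost.*

The size bounds involve no accuracy parameter, and by (4) they are free of $d$ and $N$. We note two consequences.

*Hard budgets.* Let $0<\varepsilon\le1/2$. By (8), the event $k\le C(1+s)\ln(1/\varepsilon)$ has probability at least $1-\varepsilon$. Conditioning on it gives a vote with error $\varepsilon$ in which every voter meets this budget. For any distribution of admissible samples, one of these voters has risk at most $\mathrm{Risk}(u)/(1-\varepsilon)$.

*The meaning of the $L_1$ penalty.* Let $q=2$ and $\lambda\ge0$, and fix a distribution of admissible samples. Averaging over the vote shows that some single voter satisfies

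$$\mathrm{Risk}(V)+\frac{\lambda}{20R}\,|V|\le\mathrm{Risk}(u)+\lambda\|u\|_1.\tag{9}$$

The $L_1$-regularized Bayes risk thus bounds an objective that counts features, with no approximation term.

Theorem 2 answers the other two questions (see Appendix B).

**Theorem 2** *(a) For $q\in\{2,\infty\}$ and every $u$, every exact vote has $E|V|\ge s_q(u)/900$.*

*For the remaining parts, let $q=\infty$, $R=1$, $B\ge4$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant. Let $d\ge B^2/\varepsilon^2$ and $u=(B/d,\dots,B/d)$, and consider any vote with error $\varepsilon$ for $u$.*

*(b) If all voters have size at most $k$, then $k\ge cB^2\ln(1/\varepsilon)$.*

*(c) If all voters are models $P_w$ of the form (1) with at most $k$ nonzero weights, then $k\ge cB^2/\varepsilon$.*

By Theorem 1 and part (a), the least expected size of an exact vote is $\Theta(s_q(u))$ for every model. Part (b) matches our hard-budget bound in the worst case for $q=\infty$. Part (c) applies however the sparse weight vectors were trained, so the non-linear decoder improves the dependence on $\varepsilon$ exponentially.

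## 4 Sampled Scores and Noisy Weights

The decoding rule of Figure 2 works with other kinds of blocks. We give two cases, both proved in Appendix C. In the first, the scores are the unknown means of a random function.

**Theorem 3** *Let $B\ge1$, let $Y$ be a finite set with known baseline scores $b$, and let $X:Y\to[-1,1]$ be a random function with unknown law. There is an algorithm that reads $k$ independent copies of $X$ and returns $y$ with probability exactly proportional to $\exp(b(y)+B\,EX(y))$. The number $k$ is drawn in advance from a law that depends only on $B$, with*

$$Ek\le192B^2,\qquad\Pr(k>a)\le5e^{-ca/B^2}.$$

*For $B\ge2$, every exact algorithm, even an adaptive one, needs at least $B^2/7$ copies on average on some instance with $|Y|=2$.*

The values $X(y)$ may be arbitrarily dependent. The independent case is the exponential Bernoulli race of Dughmi et al. (2017), the sampling step in their reduction for mechanism design. For $N$ alternatives their race uses $O(B^4N^2\ln(BN))$ scalar samples on average. Theorem 3 uses $O(B^2N)$.

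In the second case, a block is a noisy weight vector $v$. We take $\nu_v=P_v(\cdot|x)$, $\alpha(v)=1/e$ and

$$K_v(y,y')\propto P_v(y'|x)\exp\Big(-\frac{\|\phi(y')-\phi(y)\|_2^2}{4R^2}\Big).\tag{10}$$

**Theorem 4** *Let $q=2$. Let $Q_u$ be the law of $(v_1,\dots,v_J)$, where $J\ge1$ is geometric with mean $e$ and the $v_i$ are independent draws from $\mathcal N(u,I/(2R^2))$. Decoding by Figure 2 with (10) gives an exact vote for $u$. The decoder does not depend on $u$, and*

$$\mathrm{KL}(Q_u\|Q_0)=eR^2\|u\|_2^2.$$

The step (10) is an instance of the proximal sampler (Lee et al. 2021), and its cancellation of Gaussian noise is akin to the penalty method (Ceperley and Dewing 1999). For two candidates, a related representation follows from the fact that the logistic law is a scale mixture of Gaussians (Andrews and Mallows 1974).

Theorem 4 also bounds model size in bits. Given a shared sequence of independent draws from $Q_0$, one can select an index $i$ so that the selected draw has law $Q_u$ and $E\ln i\le\mathrm{KL}(Q_u\|Q_0)+C$ (Li and El Gamal 2018). With shared randomness, an exact voter can therefore be transmitted in $O(1+R^2\|u\|_2^2)$ bits on average.

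This order cannot be improved in general. Take $R=1$ and $u$ uniform on $\{\pm1\}^d$. An exact voter recovers any chosen sign with probability $\sigma(1)$, so Fano's inequality requires $\Omega(d)$ bits.

## 5 Bayes Risk Training

We now turn to learning. In the online setting, the learner sees an input, outputs a random candidate, and then sees the costs of all candidates. Let $M$ be the sum of its expected costs over $m$ rounds, and let $L(u)=\sum_{i=1}^m\mathrm{loss}_i(u)$. We consider two cases:

- *The Euclidean case:* $q=2$, all $u\in\mathbb R^d$ are allowed, and $D(u)=eR^2\|u\|_2^2$.
- *The sparse case:* $q=\infty$, a bound $B\ge1$ is given, all $u$ with $R\|u\|_1\le B$ are allowed, and $D(u)=192B^2\ln(2d+1)$.

**Theorem 5** *Assume admissible inputs and costs in $[0,1]$, and fix $\eta>0$. In either case the following hold.*

*(a) There is an online learner such that, for every sequence and every allowed $u$,*

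$$M\le\frac{\eta L(u)+D(u)}{1-e^{-\eta}}.\tag{11}$$

*(b) If the samples are i.i.d., then with probability at least $1-\delta$, all allowed $u$ satisfy*

$$\mathrm{Risk}(u)\le\frac{\eta L(u)+D(u)+\ln(1/\delta)}{m(1-e^{-\eta})}.\tag{12}$$

The proof is in Appendix D. Suppose that positive bounds $L(u)\le L$ and $D(u)\le D$ are known. The standard choice $\eta=\ln(1+\sqrt{2D/L})$ (Freund and Schapire 1997) turns (11) into $M\le L+\sqrt{2LD}+D$. In the Euclidean case with $\|u\|_2\le U$, this gives

$$M\le\big(\sqrt L+\sqrt e\,RU\big)^2.\tag{13}$$

This has the form of the unregularized VRDA mistake bound, but $L$ now measures the Bayes risk itself.

The term of order $RU\sqrt L$ is needed. Let each of $d$ features appear alone in $m/d$ two-candidate samples, and give cost one to a random candidate in each. Every learner has expected cost $m/2$, while the best $u\in\{\pm1\}^d$ has expected cost $m/2-\Omega(\sqrt{dm})$.

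The bound (12) concerns the log-linear model itself, so it covers whatever weights VRDA or any other optimizer returns. Earlier bounds for structured prediction differ in the loss or in their dependence on the candidates. McAllester and Keshet (2011) treat the probit and ramp losses. Mustafa et al. (2021) have a logarithmic dependence on the number of labels, which they remove for convex losses. In the online setting, the contraction lemma of Rakhlin et al. (2015) sums over candidates and adds a factor $\ln^{3/2}m$. The use of unbiased compression to prove generalization appears in Daniely and Granot (2019).

The learner in (a) runs exponential weights over all voters and is not efficient. Some such limitation is expected. Under a lattice assumption, the Bayes risk cannot be minimized to accuracy $\varepsilon$ in time polynomial in $RU$ and $1/\varepsilon$, even for two candidates (Shalev-Shwartz et al. 2010a).

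Exact votes can also be used inside ordinary training. If $y$ and $y'$ are independent draws from $P_u$, then $\mathrm{cost}(y)(\phi(y)-\phi(y'))$ is an unbiased gradient of (2). A worker that receives two fresh sparse voters can compute this estimate. The resulting SGD or dual averaging iterates have exactly the same law as if the worker had received the dense model.

## 6 Conclusion

For features bounded in the Euclidean or maximum norm, every log-linear model is exactly a mixture of sparse voters, and ESV attains the least expected size up to a constant factor. The same construction gives exact softmax sampling from estimates, and guarantees for Bayes risk that are free of the number of candidates. Our results concern the distribution (1), not its highest scoring candidate. The best dependence on $\varepsilon$ under a hard budget in the Euclidean case remains open.

## Appendix A. The Proof of Theorem 1

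We first reduce exactness to two properties of a single block. Distributions are written as row vectors.

**Lemma 1** *Let $p$ be a distribution on a finite set. Let a random block $\omega$ determine a transition matrix $K_\omega$, a distribution $\nu_\omega$ and a number $\alpha(\omega)\in(0,1]$. Suppose that*

*(i) $p\,E[K_\omega]=p$, and*

*(ii) $K_\omega(y,y')\ge\alpha(\omega)\nu_\omega(y')$ for all $\omega,y,y'$.*

*Draw independent blocks, stopping after $\omega_i$ with probability $\alpha(\omega_i)$. Then the output of Figure 2 has law $p$.*

*Proof.* By (ii), each draw in Figure 2 is from a probability distribution. A block with $\alpha=1$ is always the last one, so no division by zero occurs. Put

$$\bar\nu=E[\alpha(\omega)\nu_\omega],\qquad A(y,y')=E[K_\omega(y,y')-\alpha(\omega)\nu_\omega(y')].$$

The matrix $A$ is nonnegative, with row sums $1-E\alpha<1$. Property (i) says that $p=\bar\nu+pA$. Iterating gives $p=\sum_{j\ge1}\bar\nu A^{j-1}$.

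Given the blocks, the event $J=j$ has probability $\alpha(\omega_j)\prod_{i<j}(1-\alpha(\omega_i))$. The product cancels the denominators in Figure 2. By independence of the blocks, the probability that $J=j$ and the output is $y$ equals $(\bar\nu A^{j-1})(y)$. Summing over $j$ proves the lemma. ∎

### A.1 Analysis of exactness

Fix an admissible input, and let $p=P_u(\cdot|x)$.

*Property (i).* Let $t$ be exponential of rate $r$, and let $\mu_{r,\gamma}$ be the law of $z(t,\gamma)$. By (5), this law has an atom of mass $e^{-r(1+\gamma)}$ at zero, and on $(0,1)$ it has density

$$r(1+2\gamma z)\exp\big(-r(1-z)-r\gamma(1-z^2)\big).$$

Since $\ell_r(0,\gamma)=0$, both the atom and the density satisfy

$$\frac{d\mu_{r,\gamma}}{d\mu_{r,0}}(z)=\exp\big(-r\gamma+\ell_r(z,\gamma)\big).\tag{A.1}$$

Draw $y$ from $p$, draw the marks independently of $y$, and set $z_j=z(t_j,\gamma_j(y))$ for all $j$ with $0<r_j\le1$. By (A.1) and Bayes' rule, the conditional probability of the candidate $y'$ given all the $z_j$ is proportional to

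$$\exp\big(b(y')+u^T\phi(y')\big)\prod_{j:\,0<r_j\le1}\exp\big(-r_j\gamma_j(y')+\ell_{r_j}(z_j,\gamma_j(y'))\big).$$

Because $r_j\gamma_j=u_j\phi_j$, the linear terms outside $H$ cancel. If $j\notin S$, then $t_j\ge2$, so $z_j=0$ and its $\ell$ term vanishes. What remains is (7).

Thus a draw from $K_\omega(y,\cdot)$ resamples the candidate from its conditional law given the $z_j$. Such a step preserves the marginal law $p$, which proves (i).

*Property (ii).* We claim that

$$|z(t,\gamma)-z(t,0)|\le|\gamma|.\tag{A.2}$$

Note that $z(t,0)=\max\{1-t,0\}$. There are two cases:

- If $t\le1+\gamma$, then (5) gives $|z(t,\gamma)-(1-t)|\le|\gamma|$. Taking positive parts does not increase this distance.
- If $t>1+\gamma$, then $z(t,\gamma)=0$ and $\max\{1-t,0\}\le|\gamma|$.

Next, for $|\gamma'|\le1/4$ and $r,z\in[0,1]$,

$$|\partial_z\ell_r(z,\gamma')|=\Big|\frac{2\gamma'}{1+2\gamma'z}+2r\gamma'z\Big|\le6|\gamma'|.\tag{A.3}$$

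For either norm, admissibility gives $\sum_{j\in S}\gamma_j(y)^2\le\Gamma$ for every $y$. By (A.2), (A.3) and the Cauchy–Schwarz inequality, the exponents that define $K_\omega(y,y')$ and $\nu_\omega(y')$ differ by at most

$$6\sum_{j\in S}|\gamma_j(y)\gamma_j(y')|\le6\Gamma.$$

The normalizing sums therefore differ by a factor of at most $e^{6\Gamma}$. Hence $K_\omega(y,y')\ge e^{-12\Gamma}\nu_\omega(y')$, which is (ii).

Figure 1 never looks at the input. Lemma 1 therefore shows that the same vote is exact on all admissible inputs.

### A.2 Analysis of size

Let $\mu=|H|+E|S|$. Since $\Pr(t_j<2)\le2r_j$, we have $\mu\le2n(\theta)$. Also $n(\theta/a)\le a\,n(\theta)$ for $a\ge1$. The two norms give:

- for $q=2$, $\mu\le10s$ and $12\Gamma\le12/25$;
- for $q=\infty$, $\mu\le96s$ and $E[12\Gamma]\le12(\theta_*/48)^2\cdot96s\le1/2$.

In both cases $E\alpha\ge1-E[12\Gamma]\ge1/2$, so $EJ\le2$. Wald's identity gives $Ek=|H|+EJ\cdot E|S|\le2\mu$, as claimed.

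For the tail, let $\kappa=1/(10(1+\mu))$ and $W=e^{\kappa(|H|+|S|)}\ge1$. Features enter $S$ independently, so

$$EW\le\exp\big((e^\kappa-1)\mu\big)\le e^{1/5}\le5/4.$$

It follows that $E[(1-\alpha)W]\le5/4-1/2=3/4$. Summing over the value of $J$,

$$Ee^{\kappa k}\le\sum_{j\ge1}\big(E[(1-\alpha)W]\big)^{j-1}E[\alpha W]\le5.$$

Markov's inequality gives (8).

For the running time, the sum over $H$ is computed once, and each block then costs $O(N(1+|S|))$ operations. An empty block has $\alpha=1$, so $J\le1+k$. The total is $O(N(1+k))$. ∎

## Appendix B. The Proof of Theorem 2

All inputs in this appendix have two candidates $y_0,y_1$, with $\phi(y_0)=0$ and $b(y_0)=0$. In B.1 and B.2 we also set $b(y_1)=0$.

### B.1 Exact votes

A voter that does not read feature $j$ cannot distinguish the inputs $\phi(y_1)=\pm Re_j$, where $e_j$ is the $j$-th unit vector. An exact vote must therefore read feature $j$ with probability at least

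$$\sigma(R|u_j|)-\sigma(-R|u_j|)=\tanh(R|u_j|/2)\ge0.46\min\{1,R|u_j|\}.$$

Summing over $j$ proves (a) for $q=2$, and also for $q=\infty$ when $\theta_*=1$.

Now let $q=\infty$ and $\theta_*<1$, so that $s=s_\infty(u)=\theta_*^{-2}$. We use a first-level Fourier argument, as in O'Donnell and Servedio (2007). Put $h_j=\min\{R|u_j|,\theta_*\}$. Then $\sum_jh_j=\theta_*s=\sqrt s$ and $\sum_jh_j^2\le1$. For independent uniform signs $\xi_j$, choose an admissible input with $u_j\phi_j(y_1)=h_j\xi_j$, setting $\phi_j(y_1)=0$ when $u_j=0$.

Let $Z_j=\sum_{i\ne j}h_i\xi_i$. Chebyshev's inequality gives $\Pr(|Z_j|\le2)\ge3/4$. Hence

$$E_\xi[\xi_jP_u(y_1|x)]=\tfrac12E[\sigma(Z_j+h_j)-\sigma(Z_j-h_j)]\ge\tfrac34\sigma'(3)h_j\ge h_j/30.$$

A voter with feature set $F$ is independent of the signs outside $F$, so

$$\sum_jE_\xi[\xi_j\pi_V(y_1|x)]\le E_\xi\Big|\sum_{j\in F}\xi_j\Big|\le\sqrt{|V|}.$$

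Averaging over an exact vote gives $\sqrt s/30\le\sqrt{E|V|}$, which completes (a).

### B.2 Hard budgets

Let $\phi(y_1)=\xi$, where the $\xi_j$ are independent signs with mean $\tau\in[-1,1]$. A voter with feature set $F$ outputs $y_1$ with probability

$$\sum_{\xi_F}\pi_V(y_1|\xi_F)\prod_{j\in F}\frac{1+\tau\xi_j}{2}.$$

Let the polynomial $f(\tau)$ be the average of this expression over the vote. For complex $\tau$,

$$|f(\tau)|\le\Big(\frac{|1+\tau|+|1-\tau|}{2}\Big)^k\le(1+|\tau|^2)^{k/2}.$$

For real $\tau\in[-1,1]$, the score $u^T\xi$ has mean $B\tau$ and standard deviation at most $B/\sqrt d\le\varepsilon$. Therefore $|f(\tau)-\sigma(B\tau)|\le2\varepsilon$.

Consider the entire function

$$G(\zeta)=(1+e^{-\zeta})f(\zeta/B)-1$$

on the upper half-disc of radius 4. Since $B\ge4$, we have $|G|\le112\varepsilon$ on the real diameter. On the whole half-disc, $|G|\le57e^{8k/B^2}$. At the interior point $i\pi$, we have $G(i\pi)=-1$.

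Let $h\in(0,1)$ be the harmonic measure of the diameter seen from $i\pi$, an absolute constant. The two-constants theorem (Ransford 1995) bounds the subharmonic function $\ln|G|$ at this point by the corresponding weighted average of its boundary bounds:

$$0\le h\ln(112\varepsilon)+(1-h)\big(\ln57+8k/B^2\big).$$

For small enough $\varepsilon_0$, this proves (b).

### B.3 Log-linear voters

By (b), $k\ge1$. If $k>d/2$, the claim follows from $d\ge B^2/\varepsilon^2$. Otherwise, form $2k$ disjoint groups of $\lfloor d/(2k)\rfloor$ features. Each group has total weight at least $B/(4k)$.

Let $\beta=\min\{B/(4k),k^{-1/2}\}$, and draw an independent uniform sign $\xi_g$ for each group. Give the features of group $g$ a common value at $y_1$, chosen so that the group contributes $\beta\xi_g$ to $u^T\phi(y_1)$. Set all other features to zero. This input is admissible.

For a voter $P_w$, put $\Delta=(w-u)^T\phi(y_1)$. Under the two baselines $b(y_1)=-u^T\phi(y_1)\pm1$, the voter gives $y_1$ probability $\sigma(\Delta\pm1)$, and the model gives it probability $\sigma(\pm1)$. Define

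$$\psi(\Delta)=\sigma(\Delta+1)-\sigma(\Delta-1)=\frac{\sinh1}{\cosh\Delta+\cosh1}.$$

The error bound on these two inputs implies, for every $\xi$,

$$2\varepsilon\ge E_w[\psi(0)-\psi(\Delta)]\ge c\,E_w\min\{1,\Delta^2\}.\tag{B.1}$$

Now fix $w$. It vanishes on at least $k$ groups, so $\Delta=\Delta_0-\beta Z$, where $Z$ is a sum of $k$ signs independent of $\Delta_0$. The Paley–Zygmund inequality gives $\Pr(Z^2\ge k/2)\ge1/12$. Given $|Z|$ and $\Delta_0$, symmetry gives $|\Delta|\ge\beta|Z|$ with probability at least $1/2$. Since $\beta^2k\le1$,

$$E_\xi\min\{1,\Delta^2\}\ge\beta^2k/48.$$

Averaging (B.1) over $\xi$ yields $\varepsilon\ge c\min\{1,B^2/k\}$. For small enough $\varepsilon_0$, this proves (c). ∎

## Appendix C. The Proofs of Theorems 3 and 4

### C.1 Analysis for sampled scores

Let $\rho=48B^2$. A block is a Poisson process of marks $t_i$ with rate $\rho$ on $[0,2]$, where each mark carries an independent copy $X_i$ of $X$. Let $S$ index the marks, and put $\gamma_i(y)=BX_i(y)/\rho$, so that $|\gamma_i(y)|\le1/48$.

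Define $K_\omega$ and $\nu_\omega$ by (7), with $H$ empty and every $r_i=0$. Set $\Gamma=|S|B^2/\rho^2$ and $\alpha=e^{-12\Gamma}$. Property (ii) of Lemma 1 follows from (A.2) and (A.3), as before.

For property (i), fix $y$. Map each point $(t_i,X_i)$ to $(z(t_i,\gamma_i(y)),X_i)$, and discard the points with $z=0$. By (5), the result is a Poisson process with intensity

$$\rho\big(1+2zBX(y)/\rho\big)\,dz\,\Pr(dX),\qquad0<z\le1.$$

Its total intensity is $\rho+B\,EX(y)$. Relative to the Poisson process with intensity $\rho\,dz\,\Pr(dX)$, its law has density

$$e^{-B\,EX(y)}\prod_i\big(1+2z_i\gamma_i(y)\big).$$

Now draw $y$ from the target distribution. The unknown means cancel in Bayes' rule, and the conditional probability of $y'$ given the process is proportional to $e^{b(y')}\prod_i(1+2z_i\gamma_i(y'))$. This is $K_\omega(y,y')$, so (i) holds, and Lemma 1 gives exactness.

The stopping rule depends only on the numbers of marks. The total number $k$ of copies can therefore be drawn in advance, from a law that depends only on $B$. Moreover, $E|S|=96B^2$ and $E[12\Gamma]=1/2$. The calculation of A.2, with $\mu=96B^2$, gives both bounds on $k$.

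For the lower bound, take $b=0$ and $X(y_0)=0$, and let $X(y_1)$ be a sign with mean either $1/B$ or $-1/B$. For $B\ge2$, the KL divergence between the two laws of one copy is at most $3/B^2$. The divergence between the two required output laws is $\tanh(1/2)$. The chain rule and data processing give $3Ek/B^2\ge\tanh(1/2)$, so $Ek\ge B^2/7$. ∎

### C.2 Analysis for noisy weights

Write $a=1/(2R^2)$. Draw $y$ from $P_u$ and, independently, $v$ from $\mathcal N(u,aI)$. Put $\zeta=v+a\phi(y)$. The conditional probability of $y'$ given $\zeta$ is proportional to

$$\exp\Big(b(y')+u^T\phi(y')-\frac{\|\zeta-u-a\phi(y')\|_2^2}{2a}\Big)\propto\exp\Big(b(y')+\zeta^T\phi(y')-\frac a2\|\phi(y')\|_2^2\Big).$$

Substituting for $\zeta$ gives (10), so (i) holds. The exponential factor in (10) lies in $[1/e,1]$, so (ii) holds with $\alpha=1/e$. Lemma 1 gives exactness.

The number $J$ has the same law under $Q_u$ and $Q_0$. Each block contributes divergence $\|u\|_2^2/(2a)=R^2\|u\|_2^2$, and $EJ=e$. ∎

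## Appendix D. The Proof of Theorem 5

In each case we have a fixed distribution $Q_0$ over voters and, for every allowed $u$, an exact vote $Q_u$ with $\mathrm{KL}(Q_u\|Q_0)\le D(u)$:

- In the Euclidean case, this is Theorem 4.
- In the sparse case, apply Theorem 3 with $X=\mathrm{sign}(u_j)\phi_j/R$ with probability $R|u_j|/B$ for each $j$, and $X=0$ otherwise. Then $B\,EX=u^T\phi$. A voter consists of blocks of marks, whose law does not depend on $u$, and one of $2d+1$ symbols for each mark. Let the reference distribution $Q_0$ choose the symbols uniformly. The divergence is at most $Ek\cdot\ln(2d+1)\le D(u)$.

Exactness gives $E_{Q_u}L(V)=L(u)$ and $E_{Q_u}\mathrm{Risk}(V)=\mathrm{Risk}(u)$. The rest is the standard argument for exponential weights (Freund and Schapire 1997) and PAC-Bayes bounds (Catoni 2007). It uses two facts. For a random variable $Z\in[0,1]$,

$$Ee^{-\eta Z}\le\exp\big(-(1-e^{-\eta})EZ\big).\tag{D.1}$$

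For a bounded function $g$ of the voter,

$$E_{Q_u}g\le\ln E_{Q_0}e^{g}+\mathrm{KL}(Q_u\|Q_0).\tag{D.2}$$

For (a), in round $i$ the learner decodes with a fresh voter, drawn from $Q_0$ reweighted by $\exp(-\eta\sum_{i'<i}\mathrm{loss}_{i'}(V))$. Apply (D.1) in every round, multiply the results, and then apply (D.2). This gives

$$(1-e^{-\eta})M\le-\ln E_{Q_0}e^{-\eta L(V)}\le\eta L(u)+D(u).$$

For (b), let $g(V)=m(1-e^{-\eta})\mathrm{Risk}(V)-\eta L(V)$. By (D.1) and independence, the mean of $E_{Q_0}e^{g}$ over the training set is at most one. Markov's inequality gives $E_{Q_0}e^{g}\le1/\delta$ with probability at least $1-\delta$. On this event, (D.2) yields (12) for all allowed $u$ at once. ∎
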